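# An Unbounded Constant Frontier for Prior-Free Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shihab, Al Ahsan and Swaqeeb (2026) raised the coefficient in the $\sqrt{DSAT}$ regret lower bound for communicating MDPs to as much as $0.0291$ on explicit finite regimes. We show that, against learners that are not told the diameter, the coefficient is unbounded on every one of those regimes. On the regime $T\ge C_\circ DSA$, every such learner has a coefficient at least a constant multiple of
$$\min\big\{\sqrt{\log S/C_\circ},\ (\log S)^{1/4}\big\}.$$
The hard instances have known rewards and at most two successors per action. Consequently, a prior-free guarantee with a log-free leading term needs a burn-in or an additive term of order $DSA\log S$. For MDPs with boundedly many successors per action, we prove a matching upper bound, up to powers of $\log(T/SA)+\log\log S$. On that class the exponent $1/4$ is optimal, and it drops to $0$ when the diameter is supplied.

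## 1 Introduction

In average-reward reinforcement learning, an agent follows one uninterrupted trajectory, usually without knowing how long it takes to travel between states. With $S$ states, $A$ actions, horizon $T$ and diameter $D$, worst-case expected regret is at least $c\sqrt{DSAT}$. Under explicit finite conditions, Jaksch, Ortner and Auer (2010) proved $c=0.015$, and Shihab et al. (2026) obtained values from $0.0152$ to $0.0291$. The latter paper asks for prior-free procedures with tracked constants, and for a log-free expected upper bound normalized like its lower bound.

Its comparison protocol requires matched bounds to share a horizon threshold and side information. Its lower bound has a threshold proportional to $DSA$ and lists no side information. We prove that no upper bound with these entries exists, whatever its coefficient.

The obstruction is a stopping problem. Suppose a learner has found every state but one. The missing state may be hard to reach and valuable. It may also be worthless and late by chance, as the last of many states usually is. Searching is wasteful in the second case, and giving up is costly in the first. The two cases look alike for order $DSA\log S$ steps.

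There are three contributions. First, we prove a finite inequality between the regrets of one learner at two diameters. Second, we turn it into a frontier that diverges with $S$ and forces a logarithmic burn-in. Third, we give an optimistic learner that nearly attains this frontier under bounded branching. Complete proofs are in the appendices.

## 2 Setup, Related Work, and Side Information

Rewards lie in $[0,1]$ and logarithms are natural. The diameter is $D(M)=\max_{s\ne s'}\min_\pi\mathbb E^\pi_s[\text{time to reach }s']$. When it is finite, the optimal gain $\rho^\star$ and a bias $h^\star$ satisfy
$$\rho^\star+h^\star(s)=\max_a\{r(s,a)+p_{s,a}h^\star\},\qquad \operatorname{sp}(h^\star)\le D(M),$$
where $\operatorname{sp}=\max-\min$. Regret is $\mathcal R_T=T\rho^\star-\sum_{t\le T}R_t$.

An MDP has *branching* $\Gamma$ if each state–action pair has at most $\Gamma$ possible successors. The learner does not know which states these are. We fix $\Gamma\ge2$; taking $\Gamma=S$ imposes no restriction. For a possibly randomized learner $\mathcal A$ that knows $S,A,T,\Gamma$, let $R_{\mathcal A}(D)$ be the supremum of $\mathbb E\mathcal R_T$ over initial states and MDPs with branching $\Gamma$ and diameter at most $D$.

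For even $S$, put $K=S/2$ and let $L=O(\log S)$ be the graph diameter of the heap-ordered binary tree on $K$ vertices. The regimes of Shihab et al. admit the diameters
$$\mathcal D=\big[\,d_\circ(L+1),\ T/(C_\circ SA)\,\big],$$
with $8\le d_\circ\le64$ and $25\le C_\circ\le100$, for all sufficiently large $S$ and $A$.

**Definition (Informed and prior-free coefficients).**
$$c_{\rm told}=\sup_{D\in\mathcal D}\inf_{\mathcal A}\frac{R_{\mathcal A}(D)}{\sqrt{DSAT}},\qquad c_{\rm free}=\inf_{\mathcal A}\sup_{D\in\mathcal D}\frac{R_{\mathcal A}(D)}{\sqrt{DSAT}}.$$

Always $c_{\rm told}\le c_{\rm free}$. A guarantee valid throughout the regime, for an algorithm that does not take $D$ as input, bounds $c_{\rm free}$.

We use one result of Shihab et al., proved on a family with branching two. If $S\ge40$ is even, $A\ge10$, $D\ge8(L+1)$ and $T\ge25DSA$, then every learner has
$$R_{\mathcal A}(D)\ge0.02\sqrt{DSAT}.\tag{1}$$

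The closest adaptivity result is due to Zamir, Zurek and Chen (2026). They show that a learner with optimal span dependence and no span prior needs a lower-order term essentially as large as $\operatorname{sp}(h^\star)^2SA$. An MDP of small span can have a huge diameter, so their statement does not bound $c_{\rm free}$. The dilemma between unreachable and hard-to-reach states appears in Fruit, Pirotta and Lazaric (2018). Trading regret on an easy class against regret on a hard class is a familiar argument in bandits (Locatelli and Carpentier 2018).

Two recent results point in the opposite direction from ours. Logarithms can be removed from episodic regret when there are many episodes (Zamir, Boone, Zurek and Chen 2026). For sample complexity, the optimal diameter-based rate needs no extra logarithm, no sample-size restriction and no knowledge of $D$ (Zurek and Chen 2026). We show that the regret analogue of the second result is false.

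Chen (2026) obtains an unbounded coefficient in horizon-free episodic learning by a different mechanism, which encodes contexts in the time remaining. Like that paper, we use the classical $\chi^2$ bound for mixtures (see Tsybakov 2009).

| Result | Mode | Bound | Diameter input |
|---|---|---|---|
| Jaksch et al., upper | high probability | $34DS\sqrt{AT\log(T/\delta)}$ | none |
| Jaksch et al., lower | expectation | $0.015\sqrt{DSAT}$ | allowed |
| Shihab et al., lower | expectation | $(0.0152\text{ to }0.0291)\sqrt{DSAT}$ | allowed |
| Theorem 4, lower | expectation | $\Omega((\log S)^{1/4})\sqrt{DSAT}$ | none |
| Corollary 7, upper | expectation | $(\log S)^{1/4+o(1)}\sqrt{DSAT}$ | none |

*Table 1. The last two rows fix $C_\circ$ and let $S\to\infty$. The last row also fixes $\Gamma$ and assumes $\log(T/SA)=(\log S)^{o(1)}$.*

## 3 A Two-Diameter Lower-Bound Certificate

Let $S\ge4$ be even, $A\ge5$ and $L+2<D\le\bar D$. We keep the navigation tree of Shihab et al. and change how the remaining states are attached.

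The states are the tree vertices $x_0,\dots,x_{K-1}$ and the *rooms* $y_0,\dots,y_{K-1}$. The learner starts at the root $x_0$.

- At each vertex, three actions move to the parent and the two children. A missing neighbor gives a self-loop.
- The other $A-3$ actions at each vertex are *probes*, so there are $K(A-3)$ probes in total.
- The root's parent action pays $1/2$. All other actions at tree vertices pay $0$.
- In each room, action 1 pays $1$ and the other actions pay $0$.

A *placement* $\sigma$ assigns a distinct probe $\sigma(j)$ to each room $y_j$. We call this probe *door $j$*. All other probes are self-loops. There are two kinds of model.

- In the **easy model** $M_\sigma$, door $j$ leads to $y_j$ with probability $\delta=1/(D-L-1)$ and otherwise stays put. Every action in a room returns to $x_0$.
- The **hard model** $M_{\sigma,j}$ differs in two places. Door $j$ opens with probability $\bar\delta=1/(\bar D-L-1)$, and action 1 in $y_j$ is a self-loop.

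Leaving a room takes one step, and reaching any vertex takes at most $L$ more. Opening a door takes $1/\delta$ or $1/\bar\delta$ steps in expectation. This gives the diameters in Table 2. All models share the same deterministic rewards and have branching two.

| Quantity | Easy model | Hard model |
|---|---|---|
| Diameter | at most $D$ | at most $\bar D$ |
| Optimal gain | at least $1/2$ | $1$ |
| Positions for one door, given the others | $m=K(A-4)+1$ | $m$ |

*Table 2. Construction ledger.*

Draw $\sigma$ and a room index $J$ uniformly and independently. Let $N$ be the number of steps at which the learner uses a probe in $M_\sigma$. The *sealed run* is the learner's run in $M_\sigma$ with door $J$ replaced by a self-loop. For $b>0$, let $\alpha$ be the probability that the sealed run uses $\sigma(J)$ at most $b$ times, and put
$$\kappa=\frac12\sqrt{\frac{(1-\delta)^{-b}-1}{K}}.$$

**Lemma 1 (Search certificate).** Every learner satisfies
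$$\mathbb EN\ge\frac{bm}{2}\,(1-\kappa-\alpha)_+^2 .$$

**Theorem 2 (Finite two-diameter certificate).** For every learner, horizon and $b>0$,
$$\frac{2R_{\mathcal A}(\bar D)}{T(1-\bar\delta)^{b}}+2\sqrt{\frac{R_{\mathcal A}(D)}{(1-\delta)\,bm}}\ \ge\ 1-\kappa .\tag{2}$$

**Proof roadmap.** Forcing one random door to fail its first $\lfloor b\rfloor$ trials changes the law of the easy run by at most $\kappa$ in total variation. This stays small for $b$ of order $D\log K$, because some door is likely to be that late anyway. The late door is hidden among $m$ probes, so trying it more than $b$ times takes order $bm$ steps. A learner that spends those steps pays for them in the easy model. A learner that does not is likely to miss the rewarding room of the hard model, provided $b$ is at most of order $\bar D$.

**Corollary 3 (Regret trade-off).** Let $S\ge40$ be even, $A\ge10$ and $8(L+1)\le D\le\bar D$. Every learner satisfies
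$$R_{\mathcal A}(\bar D)\ge\frac T{14}\qquad\text{or}\qquad R_{\mathcal A}(D)\ge\frac{SA}{128}\min\{\bar D,\ D\log K\}.$$

**Theorem 4 (Unbounded frontier).** Let $S\ge40$ be even, $A\ge10$, $d_\circ\ge8$, $C_\circ\ge1$, and
$$T\ge d_\circ(L+1)\max\{C_\circ,\sqrt{\log S}\}\,SA\log S.\tag{3}$$
Then, for every $\Gamma\ge2$,
$$c_{\rm free}\ \ge\ \frac1{128}\min\Big\{\sqrt{\frac{\log K}{C_\circ}},\ 3(\log K)^{1/4}\Big\}.$$

**Corollary 5 (A logarithmic burn-in is necessary).** Fix $c>0$ and $A\ge10$, and let $g(S)\ge1$. Consider the guarantees

1. $R_{\mathcal A}(D)\le c\sqrt{DSAT}$ whenever $T\ge g(S)\,DSA$;
2. $R_{\mathcal A}(D)\le c\sqrt{DSAT}+g(S)\,DSA$.

Fix either one. If, for each even $S$ and each $T$, some learner meets it for all $D\ge8(L+1)$, then $g(S)=\Omega(\log S)$.

**Reading the frontier.** With $d_\circ$ and $C_\circ$ fixed, Theorem 4 diverges as $S\to\infty$. Hence $c_{\rm free}$ is unbounded on each regime tabulated by Shihab et al. The proof uses only two diameter budgets, whose ratio is $\log K$. The bound therefore survives if the learner is given both budgets, the rewards and the tree.

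## 4 A Matching Upper Certificate and Comparability

Standard optimistic learners pay $\sqrt{\log(SA)}$ in the leading term to make all confidence sets valid at once. That already exceeds $(\log S)^{1/4}$. Our learner uses narrower sets and tolerates failures at a small fraction of the pairs.

**The learner.** Assume $T\ge SA$. The learner takes a width $\bar D\ge1$ and sets
$$\Lambda=\frac{T}{SA}(3+\log S),\quad \ell=\log\Lambda,\quad\theta=\Lambda^{-25},\quad\beta_j=2\Gamma\big(j+\log(8\Gamma/\theta)\big).$$
It replaces each reward $R_t$ by a Bernoulli$(R_t)$ bit. A pair $z=(s,a)$ then yields an outcome $(r,s')\in\{0,1\}\times\mathcal S$, whose law $p_z$ has at most $2\Gamma$ atoms. Write $qf$ for the mean of $f$ under a law $q$, and
$$\mathsf d^2(p,q)=\sum_o\big(\sqrt{p(o)}-\sqrt{q(o)}\big)^2\le\|p-q\|_1 .$$

Let $\hat p_{z,n}$ be the empirical law of the first $n$ outcomes of $z$. If $z$ is unused, let $\mathcal Q_z$ contain all outcome laws. If its count lies in $[2^j,2^{j+1})$, let
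$$\mathcal Q_z=\{q:\ \mathsf d^2(q,\hat p_{z,2^j})\le\beta_j2^{-j}\},$$
with no restriction on the support of $q$.

An episode starts at time 1 and whenever a count reaches $1,2,4,\dots$. At the start of each episode, the learner selects a *plan* $(\rho,h)$ with $\rho\in[0,1]$ that solves
$$h(s_1)=0,\qquad \rho+h(s)=\min\Big\{\bar D+1,\ \max_a\max_{q\in\mathcal Q_{s,a}}q(r+h)\Big\}.\tag{4}$$
Here $s_1$ is the initial state. During the episode it plays actions attaining the maximum. Appendix B.1 shows that a solution exists.

**Theorem 6 (Upper certificate).** If $S\ge2$, $T\ge SA$ and $1\le D\le\bar D$, this learner satisfies
$$R_{\mathcal A}(D)\le C_\Gamma\Big(\ell\sqrt{DSAT}+\ell^2SA\min\{\bar D,\ D(\ell+\log S)\}\Big),$$
where $C_\Gamma$ depends only on $\Gamma$.

Up to powers of $\ell$, the second term is the one that Corollary 3 shows to be unavoidable. Under bounded branching, guarding against diameter $\bar D$ when the true diameter is $D$ therefore costs an additive $SA\min\{\bar D,D\log S\}$.

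**Why the clip is anchored.** Clipping optimistic values comes from SCAL (Fruit, Pirotta, Lazaric and Ortner 2018), which measures the clip from the lowest state. When confidence sets may fail, one unlucky state can drag that reference down. Equation (4) measures the clip from a fixed state, from which an optimal policy is unlikely to meet a failure soon.

Weighting failures by the optimal policy's visits follows Zamir, Boone, Zurek and Chen (2026). The self-bounding variance step follows Zhou, Zhang and Du (2023) and Zamir, Zurek and Chen (2026). The other main ingredient is Lemma 8, which bounds the span of every plan by $O(D(\ell+\log S))$ even when the confidence sets miss the true MDP.

**Corollary 7 (The prior-free frontier).** Assume the conditions of Theorem 4 with $C_\circ\ge25$. Put $\Phi=\min\{\sqrt{\log S/C_\circ},(\log S)^{1/4}\}$. Then
$$\frac{1+\Phi}{200}\le c_{\rm free}\le C'_\Gamma\,\ell^{5/2}(1+\Phi),\qquad 0.02\le c_{\rm told}\le C'_\Gamma\,\ell^2 .$$
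In particular, if $\Gamma,d_\circ,C_\circ$ are fixed and $S\to\infty$ with $\log(T/SA)=(\log S)^{o(1)}$, then
$$c_{\rm free}=(\log S)^{1/4+o(1)},\qquad c_{\rm told}=(\log S)^{o(1)}.$$

## 5 Discussion and Limitations

Without side information, the frontier of Shihab et al. can be raised beyond any constant. A bounded coefficient requires the threshold $C_\circ$ to grow at least like $\log S$.

The divergence is slow, and we have not optimized constants. At $C_\circ=25$, Theorem 4 exceeds $0.0291$ only when $\log K$ is about $350$, so it gives no numerical improvement at practical sizes. The hard diameters scale with $T$, so a log-free bound as $T\to\infty$ with $D,S,A$ fixed is not excluded.

The lower bound applies to the full class of communicating MDPs. The upper bound matches it only under bounded branching and up to powers of $\ell$, and we make no claim about running time. We do not decide whether $c_{\rm told}$ is bounded, or whether $1/4$ remains the optimal exponent under unrestricted branching.

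## Appendix A: Proofs of the Lower Certificate

### A.1 Proof of Lemma 1

Give each door its own sequence of independent Bernoulli$(\delta)$ coins. The $i$th coin decides whether the door opens on its $i$th use. Let $P$ be the joint law of $\sigma$, $J$, the coins and the learner's random seed, all independent.

Put $n=\lfloor b\rfloor$. Let $F_j$ be the event that the first $n$ coins of door $j$ fail, and let $Q=P(\cdot\mid F_J)$.

The run in $M_\sigma$ is a function of $\sigma$, the coins and the seed. The $Q$-law of these variables has density
$$\frac1K\sum_j\frac{\mathbf 1_{F_j}}{(1-\delta)^n}$$
with respect to their $P$-law. The events $F_j$ are independent, so this density has variance $((1-\delta)^{-n}-1)/K$. By Cauchy–Schwarz, the two laws of the run are within $\kappa$ in total variation.

Couple the sealed run to the actual run by using the same seed and the same coins at the other doors. Conditioning on $F_J$ does not change the joint law of the sealed run and $\sigma(J)$. Under $Q$, the two runs agree up to and including the decision to use $\sigma(J)$ for the $(n+1)$st time. So the actual run uses $\sigma(J)$ at most $n$ times with $Q$-probability $\alpha$.

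The sealed run is determined by $J$, the seed, and the positions and coins of the other doors. Given these, $\sigma(J)$ is uniform over $m$ probes. For $u\ge0$, at most $u/(n+1)\le u/b$ probes occur more than $n$ times among the sealed run's first $\lfloor u\rfloor$ probe steps. If $N\le u$ and the actual run uses $\sigma(J)$ more than $n$ times, then $\sigma(J)$ is one of those probes. Hence
$$Q(N\le u)\le\alpha+\frac u{bm},\qquad\text{so}\qquad P(N>u)\ge1-\kappa-\alpha-\frac u{bm}.$$
Integrating the positive part over $u\ge0$ proves the lemma. ∎

### A.2 Proof of Theorem 2

In $M_\sigma$ we have $\mathcal R_T\ge\sum_t(\frac12-R_t)$. A probe contributes $1/2$ to this sum, a navigation step at least $0$, and a step in a room at least $-1/2$. Each step in a room follows its own door opening, and the expected number of openings is at most $\delta\,\mathbb EN$. Thus
$$R_{\mathcal A}(D)\ge\tfrac12(1-\delta)\,\mathbb EN.\tag{5}$$

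In $M_{\sigma,J}$ the optimal gain is $1$, so regret is nonnegative. Suppose door $J$ never opens. Then every reward $1$ immediately follows a reward $0$, and all other rewards are at most $1/2$. So $\mathcal R_T\ge T/2$.

Door $J$ never opens if its first $n$ coins, now Bernoulli$(\bar\delta)$, fail and the sealed run uses it at most $n$ times. These two events are independent. Therefore
$$R_{\mathcal A}(\bar D)\ge\tfrac T2(1-\bar\delta)^b\alpha.\tag{6}$$

Lemma 1 gives $1-\kappa\le\alpha+\sqrt{2\mathbb EN/(bm)}$. Substituting (5) and (6) yields (2). ∎

### A.3 Proof of Corollary 3

Since $K\ge20$, we have $L\ge7$. Hence $\delta\le1/56$ and $D-L-2\ge55D/64$. It follows that
$$-\log(1-\delta)\le\frac1{D-L-2}\le\frac{64}{55D},$$
and likewise for $\bar\delta$ and $\bar D$.

Put $\mu=\min\{\bar D,D\log K\}$ and $b=55\mu/128$. Then $(1-\bar\delta)^{-b}\le\sqrt e$ and $(1-\delta)^{-b}\le\sqrt K$. Because $(\sqrt K-1)/K\le1/4$, we get $\kappa\le1/4$. Also $m\ge0.3SA$, so
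$$(1-\delta)bm\ge\tfrac{55}{56}\cdot\tfrac{55}{128}\cdot0.3\,SA\mu\ge SA\mu/8.$$
Now (2) gives
$$2\sqrt e\,\frac{R_{\mathcal A}(\bar D)}T+2\sqrt{\frac{8R_{\mathcal A}(D)}{SA\mu}}\ge\frac34 .$$
If both alternatives failed, the two terms would be below $1/4$ and $1/2$ respectively. ∎

### A.4 Proofs of Theorem 4 and Corollary 5

For $\tau>0$, set $\bar D=T/(\tau SA)$ and $D=\bar D/\log K$. If $D\ge8(L+1)$, Corollary 3 says that
$$\frac{R_{\mathcal A}(\bar D)}{\sqrt{\bar DSAT}}\ge\frac{\sqrt\tau}{14}\qquad\text{or}\qquad\frac{R_{\mathcal A}(D)}{\sqrt{DSAT}}\ge\frac1{128}\sqrt{\frac{\log K}\tau}.\tag{7}$$

For Theorem 4, take $\tau=\max\{C_\circ,\frac19\sqrt{\log K}\}$. By (3), both diameters lie in $\mathcal D$. Since $9\cdot14<128$, the second bound in (7) is the smaller one. It equals the bound claimed.

For guarantee 1 of Corollary 5, apply Theorem 4 with $d_\circ=8$, $C_\circ=g(S)$ and large $T$. Once $3(\log K)^{1/4}>128c$, it forces $g(S)\ge\log K/(128c)^2$.

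For guarantee 2, take $\tau=1+(28c)^2+28g(S)$ and large $T$. Then
$$R_{\mathcal A}(\bar D)\le T\big(c/\sqrt\tau+g(S)/\tau\big)<T/14.$$
So the second alternative in (7) holds, which gives
$$\frac1{128}\le c\sqrt{\frac\tau{\log K}}+\frac{g(S)}{\log K}.$$
This fails along any sequence on which $g(S)/\log K\to0$. ∎

## Appendix B: Proofs of the Upper Certificate

Fix an MDP with branching $\Gamma$ and diameter at most $D\le\bar D$. We may assume $D\le T/(SA)$, since otherwise $\sqrt{DSAT}\ge T$. Normalize $h^\star(s_1)=0$, so that $|h^\star|\le D$. The symbol $\lesssim$ hides constants depending only on $\Gamma$. Put
$$\lambda=\log(S^2\Lambda),\qquad W=3D(\lambda+1),\qquad B=\min\{\bar D+1,W\}.$$
Then $\Lambda\ge3$, $D\le\Lambda$ and $D\le B\le W\le\Lambda^3$.

Call a state $s$ *clipped* if $\rho+h(s)=\bar D+1$. A clipped state satisfies $h(s)=\max h\ge\bar D$. In particular, $s_1$ is never clipped.

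### B.1 Existence of plans

The operator
$$\mathcal Tv(s)=\min\Big\{v(s_1)+\bar D+1,\ \max_a\max_{q\in\mathcal Q_{s,a}}q(r+v)\Big\}$$
is monotone and commutes with adding constants. For $\gamma\in(0,1)$, the contraction $V\mapsto\mathcal T(\gamma V)$ therefore has a fixed point, and $0\le V\le1/(1-\gamma)$.

Suppose $\mathcal Q_z$ is built from $n$ samples. Since $\beta_j\ge2$, it contains
$$q^y=\tfrac n{n+1}\hat p_{z,n}+\tfrac1{n+1}\mathbf 1_{(0,y)}\tag{8}$$
for every state $y$. For $n=0$, this is the point mass at $(0,y)$.

At a minimizer $s$ of $V$, we have $V(s)\le1+\gamma V(s)<\gamma V(s_1)+\bar D+1$. So the second branch of $\mathcal T$ is active there. Using (8) with $y$ a maximizer of $V$ gives
$$V(s)\ge\gamma V(s)+\gamma\operatorname{sp}(V)/(T+1).$$
Hence $\gamma\operatorname{sp}(V)\le T+1$. The pairs $\big((1-\gamma)V(s_1),\,V-V(s_1)\big)$ thus stay bounded as $\gamma\uparrow1$, and any limit point solves (4).

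### B.2 Bad pairs and counting

Generate an infinite i.i.d. sequence of outcomes for each pair in advance. Let $Z_{z,j}=2^j\mathsf d^2(\hat p_{z,2^j},p_z)$.

For a binomial variable $X$, Chernoff's bound and $\operatorname{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ give $\Pr\{(\sqrt X-\sqrt{\mathbb EX})^2>x\}\le2e^{-x}$. A union bound over the atoms of $p_z$ yields
$$\Pr(Z_{z,j}>2\Gamma x)\le4\Gamma e^{-x}.\tag{9}$$
Call $z$ *bad* if $Z_{z,j}>\beta_j$ for some $j\ge0$. By (9), each pair is bad with probability at most $\frac\theta2\sum_je^{-j}\le\theta$. If $z$ is not bad, then $p_z\in\mathcal Q_z$ at all times.

Let $N_z$ be the final count of $z$. Suppose that random variables $U_{z,j}\ge0$ satisfy $\|U_{z,j}\|_2\lesssim(\ell+j)^k$, where $k\in\{0,1\}$. Then
$$\mathbb E\sum_{z,j}U_{z,j}\mathbf 1\{N_z\ge2^j\}\lesssim SA\,\ell^{k+1}.\tag{10}$$
Indeed, at most $SA\min\{1,\Lambda2^{-j}\}$ pairs have $N_z\ge2^j$. By Cauchy–Schwarz, level $j$ contributes $\lesssim SA(\ell+j)^k\min\{1,\sqrt{\Lambda2^{-j}}\}$. Summing over $j$ gives (10). No independence is needed.

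### B.3 The span of a plan

For a target $y$, let $d_y(s)\le D$ be the minimal expected hitting time, with $d_y(y)=0$. Let $a_y(s)$ be an optimal action, so that $p_{s,a_y(s)}d_y=d_y(s)-1$ for $s\ne y$.

**Lemma 8 (Span without coverage).** With probability at least $1-1/\Lambda$, every plan has $\operatorname{sp}(h)\le W$.

*Proof.* Fix $s\ne y$, and let $s'_1,s'_2,\dots$ be the pregenerated successors of $z=(s,a_y(s))$. The product
$$\prod_{i\le n}\frac{D+d_y(s'_i)}{D+d_y(s)-1}$$
is a nonnegative martingale with mean one. By Ville's inequality and a union bound, with probability at least $1-1/\Lambda$ it stays below $e^\lambda$ for all $n,s,y$. Work on this event.

Put $\psi=\log(1+d_y/D)$. Taking logarithms and using $D+d_y(s)\le2D$ gives
$$\hat p_{z,n}\psi\le\psi(s)-\frac1{2D}+\frac\lambda n .$$
Let $\phi=\psi+\lambda\mathbf 1\{\cdot\ne y\}$, so that $\phi(y)=0$ and $0\le\phi\le\lambda+1$. Since $\psi(s)\ge\log(1+1/D)\ge1/(2D)$, the law (8) satisfies
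$$q^y\phi\le\frac n{n+1}\Big(\psi(s)-\frac1{2D}+\frac\lambda n+\lambda\Big)\le\phi(s)-\frac1{2D}.$$
The final bound also holds for $n=0$, where $q^y\phi=0$.

Given a plan, let $y$ maximize $h$ and let $s$ minimize $h+3D\phi$. If $s$ were unclipped and different from $y$, then
$$\rho+h(s)\ge q^yh\ge h(s)+3D\big(\phi(s)-q^y\phi\big)\ge h(s)+\tfrac32 ,$$
contradicting $\rho\le1$. So $h(s)=\max h$. Therefore $h+3D\phi\ge\max h$ everywhere, which gives $\operatorname{sp}(h)\le W$. ∎

### B.4 Optimism and localization

Call a plan *valid* if $\operatorname{sp}(h)\le W$ and $\rho\ge\rho^\star-1/\Lambda$. Below, a *fresh* trajectory is an auxiliary trajectory of the true MDP, independent of the pregenerated outcomes.

**Lemma 9 (Approximate optimism).** With probability at least $1-2/\Lambda$, all plans are valid.

*Proof.* Let $\pi^\star$ be greedy for $h^\star$, and put $n_0=\lceil4W\Lambda\rceil$. Given the set of bad pairs, let $\zeta$ be the probability that a fresh $\pi^\star$-trajectory from $s_1$ uses a bad pair in its first $n_0$ steps. Then $\mathbb E\zeta\le n_0\theta$. By Markov's inequality,
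$$\Pr\Big(\zeta>\frac1{4W\Lambda}\Big)\le20W^2\Lambda^2\theta\le\frac1\Lambda .$$

Assume $\zeta\le1/(4W\Lambda)$ and the conclusion of Lemma 8. Suppose some plan has $\eta:=\rho^\star-\rho>1/\Lambda$. The function $u=h-h^\star$ has three properties:

- $u(s_1)=0$, and $u\ge-2W$ everywhere;
- $u\ge\bar D-D\ge0$ at clipped states;
- $u(s)\ge p_{s,\pi^\star(s)}u+\eta$ at unclipped states whose $\pi^\star$-pair is not bad.

Stop the fresh trajectory at the first clipped state, at the first state whose $\pi^\star$-pair is bad, or after $n_0$ steps, whichever comes first. Let $\nu$ be the number of steps taken. We have $\nu\ge1$, because $s_1$ is unclipped and $\zeta<1$. Optional stopping over the fresh trajectory gives
$$0\ge\eta\,\mathbb E\nu-2W\big(\zeta+\Pr(\nu=n_0)\big)\ge\Big(\eta-\frac{2W}{n_0}\Big)\mathbb E\nu-2W\zeta>\frac1{2\Lambda}-\frac1{2\Lambda}.$$
This is a contradiction. ∎

Given the set of bad pairs, define $\xi(s)$ as $W$ times the probability that a fresh trajectory from $s$, following $a_{s_1}(\cdot)$, uses a bad pair before reaching $s_1$. Let $\xi_z$ be the maximum of $\xi$ over the possible successors of $z$.

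**Lemma 10 (Localization).** Every valid plan satisfies $-D-\xi\le h\le B$. Moreover, $\mathbb E\xi_z^8\le\Gamma$.

*Proof.* The upper bound follows from (4), $h(s_1)=0$ and $\operatorname{sp}(h)\le W$.

For the lower bound, stop the fresh trajectory at $s_1$, at a clipped state, or at a state whose prescribed pair is bad. At each earlier state $x$, we have $h(x)\ge p_{x,a_{s_1}(x)}h-1$. The expected number of steps is at most $D$. The terminal value of $h$ is nonnegative in the first two cases and at least $-W$ in the third. Optional stopping gives $h(s)\ge-D-\xi(s)$.

A union bound along the fresh trajectory gives $\mathbb E\xi(s)\le WD\theta$. Since $\xi\le W$, we get $\mathbb E\xi(s)^8\le W^8D\theta\le1$. Summing over at most $\Gamma$ successors finishes the proof. ∎

### B.5 Proof of Theorem 6

At time $t$, let $(\rho_t,h_t)$ be the plan, $z_t=(s_t,a_t)$ the pair played, $p_t=p_{z_t}$, and $q_t$ the maximizing law in (4). Put
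$$\varepsilon_t=\big((q_t-p_t)(r+h_t)\big)_+,\qquad\mathsf d_t=\mathsf d(q_t,p_t).$$
Whether or not $s_t$ is clipped, (4) implies
$$\rho_t-p_tr\le p_th_t-h_t(s_t)+\varepsilon_t.\tag{11}$$

Write $\sum'$ for a sum over times whose plan is valid. Validity is determined by the history at the start of the episode. Hence, for any function $f_t$ fixed at the start of each episode,
$$\mathbb E{\sum_t}'\big(p_tf_t-f_t(s_t)\big)=\mathbb E\sum_{\text{valid episodes}}\big(f(s_{\rm end})-f(s_{\rm start})\big).\tag{12}$$
Let $X=\mathbb E\sum'_t\varepsilon_t$, which is finite.

**Step 1: regret decomposition.** By (10), the expected number of episodes is $\lesssim SA\ell$. Take $f=h$ in (12). By Lemma 10, each valid episode contributes at most $2B+\xi(s_{\rm start})$.

We have $\xi(s_1)=0$. Every later episode starts at a successor of a pair $z$ whose count has just reached some $2^j$, so $\xi(s_{\rm start})\le\xi_z$. By (10), these terms sum to $\lesssim SA\ell$ in expectation. Combining this with (11), Lemma 9 and $3T/\Lambda\le SA$ gives
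$$\mathbb E\mathcal R_T\le\mathbb E{\sum_t}'(\rho_t-p_tr)+\frac{3T}\Lambda\lesssim X+BSA\ell.\tag{13}$$

**Step 2: estimation budget.** The first use of a pair has $\mathsf d_t^2\le2$. A pair $z$ is used at most $2^j$ times while its count lies in $[2^j,2^{j+1})$. By the triangle inequality, each such use has $\mathsf d_t^2\le2(\beta_j+Z_{z,j})2^{-j}$.

Let $U_{z,j}=2(1+\beta_j+Z_{z,j})(1+\xi_z)^2$. By (9), Lemma 10 and Hölder's inequality, $\|U_{z,j}\|_2\lesssim\ell+j$. So (10) gives
$$I:=\mathbb E\sum_t\mathsf d_t^2(1+\xi_{z_t})^2\lesssim SA\ell^2.\tag{14}$$

**Step 3: variance budgets.** If $0\le f\le F$ and $pf\ge f(s)-a$ with $a\ge0$, then
$$\operatorname{Var}_p(f)=pf^2-(pf)^2\le pf^2-f(s)^2+2Fa.\tag{15}$$
The Bellman equation lets us apply this to $f=D-h^\star$ with $F=2D$ and $a=1$. Telescoping gives
$$V^\star:=\mathbb E\sum_t\operatorname{Var}_{p_t}(h^\star)\le4D^2+4DT\le8DT.$$

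For a valid plan, let $w_t=(h_t-h^\star+2D)_+$, which lies in $[0,4B]$. Combining (11) with $p_th^\star-h^\star(s_t)\le\rho^\star-p_tr$ gives
$$p_t(h_t-h^\star)\ge(h_t-h^\star)(s_t)-\varepsilon_t-1/\Lambda.$$
By Jensen's inequality, $p_tw_t\ge w_t(s_t)-\varepsilon_t-1/\Lambda$. Now (15), and (12) with $f=w^2$, give
$$V^w:=\mathbb E{\sum_t}'\operatorname{Var}_{p_t}(w_t)\lesssim B^2SA\ell+BX.$$

**Step 4: closing the recursion.** Write $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ and pair it with $f-pf$. Cauchy–Schwarz gives
$$(q-p)f\le\mathsf d^2(q,p)\,(\max f-pf)+2\,\mathsf d(q,p)\sqrt{\operatorname{Var}_p(f)}.$$

Take $f=r+h_t$ for a valid plan. Lemma 10 gives $\max f-p_tf\le3B(1+\xi_{z_t})$. It also shows that $h_t$ differs from $h^\star+w_t-2D$ by at most $\xi_{z_t}$ on the support of $p_t$. Therefore
$$\varepsilon_t\le3B(1+\xi_{z_t})\mathsf d_t^2+2\mathsf d_t\Big(1+\xi_{z_t}+\sqrt{\operatorname{Var}_{p_t}(h^\star)}+\sqrt{\operatorname{Var}_{p_t}(w_t)}\Big).$$
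Summing, and using Cauchy–Schwarz with Steps 2 and 3,
$$X\le3BI+2\sqrt I\big(\sqrt T+\sqrt{V^\star}+\sqrt{V^w}\big)\lesssim\ell\sqrt{DSAT}+BSA\ell^2+\sqrt{BSA\ell^2X}.$$
Hence $X\lesssim\ell\sqrt{DSAT}+BSA\ell^2$. Since $B\lesssim\min\{\bar D,D(\ell+\log S)\}$, substituting into (13) proves the theorem. ∎

### B.6 Proof of Corollary 7

By (1), $c_{\rm free}\ge c_{\rm told}\ge1/50$. Since $\log K\ge0.8\log S$, Theorem 4 gives $c_{\rm free}\ge\Phi/144$. Together these give $194\,c_{\rm free}\ge1+\Phi$.

For the upper bound on $c_{\rm told}$, apply Theorem 6 with $\bar D=D$ and use $DSA\le\sqrt{DSAT}$.

For $c_{\rm free}$, put $\tau=\max\{C_\circ,\sqrt{\log S}\}$, so that $\Phi=\sqrt{\log S/\tau}$. Run the learner with $\bar D=T/(\tau SA)$. This width is at least $1$ by (3), and it does not depend on the MDP.

If $D\le\bar D$, then
$$SA\min\{\bar D,D(\ell+\log S)\}\le SA\sqrt{2\ell\,\bar DD\log S}=\sqrt{2\ell}\;\Phi\sqrt{DSAT},$$
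and Theorem 6 gives the stated bound.

If $D\in\mathcal D$ exceeds $\bar D$, then $\tau>C_\circ$. So $\tau=\sqrt{\log S}$ and $\Phi=\sqrt\tau$. In this case
$$R_{\mathcal A}(D)\le T=\sqrt{\tau\bar DSAT}\le\Phi\sqrt{DSAT}.$$

The asymptotic statements follow because $\ell=(\log S)^{o(1)}$ under the stated assumption. ∎
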